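# The logarithmic price of unpredictable links: summing long vectors with large packets and seeking continuous-type Bayesian Nash equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium seeking in a subnetwork zero-sum game requires $n$ agents to add long vectors over time-varying digraphs. We determine the worst-case cost of this step up to an absolute constant, for large packets and in the limit of long vectors. In each round, every agent broadcasts one $B$-bit packet before it learns who will receive it. In any $\mathcal R$ consecutive rounds, at least $\lambda\mathcal R$ packets leave every nonempty proper set of agents.

We prove that every protocol needs $\Omega(L\log n/(\lambda B))$ rounds to add $n$ vectors of $L$ bits, even if every graph is either empty or an undirected ring. Conversely, suppose that the agents have identifiers and shared randomness, that $B\ge2n^2\mathcal R$, and that each entry has at least $\log 2n$ bits. Then $O(L\log n/(\lambda B))+\Gamma$ expected rounds suffice on every admissible graph sequence. The overhead $\Gamma$ does not depend on $L$. It is polynomial in $n$ and $\mathcal R$ when successive periods of the network are i.i.d., and exponential in general.

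We apply the protocol to strongly convex-concave Bayesian games with scalar types, a Lipschitz prior density and Lipschitz gradients. The equilibrium is obtained with root-mean-square error $\epsilon$ in $O(1/(\lambda B\epsilon)+\Gamma\log^2(2/\epsilon))$ expected rounds. The leading term is optimal and does not depend on the number of agents.

**Keywords**: time-varying network, communication complexity, network coding, subnetwork zero-sum game, Bayesian game

## 1 Introduction

In a subnetwork zero-sum game, the cost of each side is the average of costs known only to its individual agents [2, 3]. Zhang, Chen and Hong [1] studied such games with continuous types. They discretize the strategies and send a few coordinates per round, using sparsified surplus consensus [4, 5] on time-varying digraphs. Their strategy vectors grow as the accuracy improves. Moreover, their connectivity period is divided by the compression ratio, so the vector length multiplies the mixing time of the network. This raises a question that is not tied to any one algorithm: how much must a changing network slow down the addition of long vectors?

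For a fixed network, pipelining removes the slowdown. On a ring, adding $n$ long vectors costs only a constant times as much as delivering one [6]. General fixed networks are studied by Zhou and Sun [7] for summation, and by Tyurin [8] for optimization under bandwidth constraints.

For changing networks, a standard model is that of Kuhn, Lynch and Oshman [9], in which an agent chooses its packet before it knows its neighbors. Haeupler [10] and Haeupler and Karger [11] showed that network coding disseminates $k$ sufficiently large packets in $O(n+k)$ rounds when every graph is connected. Thus changing links cost only a constant factor for the *delivery* of long vectors. For *addition*, the best published bound we know in this model comes from delivering all inputs to all agents, which loses a factor $n$. The cut-set lower bound shows no loss at all. Lower bounds for aggregation in dynamic graphs, such as [12], concern restricted protocols with pairwise interactions.

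We close this gap for long vectors and large packets. The contributions are as follows.

(1) We prove that a factor $\Omega(\log n)$ is unavoidable. The bound holds for all protocols, including nonlinear and randomized ones. It holds on undirected rings, and even if all agents are told all past graphs.

(2) We give a protocol that loses only $O(\log m)$ when $m$ of the $n$ agents hold inputs, apart from an additive overhead. It needs identifiers, shared randomness and packets of at least $2n^2\mathcal R$ bits. The agents first exchange random linear combinations. They then choose, in hindsight, half as many agents who jointly know all the data. The main combinatorial result is that such a set exists under a cut condition alone (Lemma 4).

(3) We apply the protocol to the game of [1], under the additional assumption of Lipschitz gradients. As $\epsilon\to0$, the optimal worst-case number of rounds is $\Theta(1/(\lambda B\epsilon))$, with constants independent of $n$.

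Several tools come from earlier work. The lower bound uses the statistical-equivalence argument for channels with delayed state information [13]. It also uses the relation between internal and external information for independent inputs [14]. Random linear coding is due to [15, 16], and we analyze it by the projection method of [10]. Choosing a random time scale to make an arbitrary sequence look stationary is an idea from [17, 18]. The application combines multilevel Monte Carlo [19], geometrically increasing precision as in [20], and the variational description of Bayesian equilibria [21].

Section 2 collects preliminaries, and Section 3 formulates the problems. Section 4 outlines the algorithm and states the theorems. Section 5 develops the discretization and communication steps, and Section 6 assembles them. Section 7 proves the theorems, and Section 8 concludes. The lemmas are proved in the appendices.

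## 2 Preliminaries

### 2.1 Notations

Logarithms are to base 2. The complement of a set $A$ of agents is $A^c$. For a sequence $Y$, we write $Y(<t)$ for its terms before time $t$. The projection onto a closed convex subset $\mathcal C$ of a Hilbert space is $\Pi_{\mathcal C}$.

### 2.2 Information theory

Entropy and mutual information are denoted by $H$ and $I$. We use Fano's inequality in the following form. If $Y$ takes $2^L$ values and can be guessed from $Z$ with error probability at most $1/3$, then $H(Y\mid Z)\le1+L/3$. We also use Pinsker's inequality $\mathrm{KL}(P\Vert Q)\ge2\,\mathrm{TV}(P,Q)^2$, where TV is total variation distance.

### 2.3 Graph theory

Let $\mathcal G(1),\mathcal G(2),\dots$ be digraphs on a set $V$ of $n\ge3$ agents. Let $N_t(u)$ consist of $u$ and its out-neighbors in $\mathcal G(t)$. For an interval $W$ of rounds and $A\subseteq V$, define
$$
w_W(A)=\#\{(u,t):\ u\in A,\ t\in W,\ N_t(u)\not\subseteq A\}.
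$$
This is the number of broadcasts during $W$ that leave $A$.

Consider a flow network with integer or infinite capacities, a source, and a set $S$ of sinks. A finite maximum flow value $\varphi$ equals the minimum cut capacity and is attained by a sum of $\varphi$ unit paths. For such a flow, and any node set $C$ that contains the source and avoids $S$,
$$
\mathrm{cap}(C)-\varphi=(\text{unused capacity on arcs leaving }C)+(\text{flow on arcs entering }C).\tag{1}
$$
We call this quantity the *slack* of $C$.

## 3 Distributed subnetwork zero-sum games

### 3.1 Problem formulation

Two subnetworks $\Xi_1,\Xi_2$ have types $\theta_l\in[0,1]$ with a publicly known joint density $p$. Their action sets are $\mathcal X_l\subseteq\mathbb R^{d_l}$. Agent $i$ of $\Xi_l$ knows a function $f_{l,i}(x_1,x_2,\theta_1,\theta_2)$. The cost $f_l$ is the average of these functions over $\Xi_l$, and $f_1+f_2=0$.

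A strategy is a measurable map $\sigma_l:[0,1]\to\mathcal X_l$. Strategy pairs lie in the Hilbert space $\mathcal H$ with
$$
\|\sigma\|_{\mathcal H}^2=\mathbb E\big[\|\sigma_1(\theta_1)\|^2+\|\sigma_2(\theta_2)\|^2\big].
$$
A pair $\sigma^*$ is a *Bayesian Nash equilibrium* (BNE) if, for each $l$ and almost every $\theta_l$, the action $\sigma_l^*(\theta_l)$ minimizes the conditional expected cost against $\sigma_{3-l}^*$.

Since $f_2=-f_1$, each subnetwork jointly knows the whole game. We therefore study one subnetwork, with agent set $V$. All protocols, in both upper and lower bounds, use only its internal links.

In round $t$, agent $u$ chooses one packet of $B$ bits without knowing $\mathcal G(t)$. The agents in $N_t(u)$ receive it. We count rounds and do not charge for local computation. The graph sequence is independent of the inputs and of the protocol's random choices.

**Assumption 1.** There are an integer $\mathcal R\ge1$ and $\lambda\in\{1/\mathcal R,2/\mathcal R,\dots,1\}$ such that $w_W(A)\ge\lambda\mathcal R$ for every interval $W$ of $\mathcal R$ rounds and every nonempty $A\subsetneq V$.

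The case $\lambda=1/\mathcal R$ is the joint strong connectivity assumed in [1]. We divide time into consecutive *periods* of $\mathcal R$ rounds. The next assumption is needed only for upper bounds.

**Assumption 2.** The agents have identifiers $1,\dots,n$, know $n,\mathcal R,\lambda$, and share a random string. Moreover, $B\ge2n^2\mathcal R$.

The last assumption is needed only for the application to games.

**Assumption 3.** For known constants $0<\mu\le\ell$ and $l\in\{1,2\}$:

(i) $\mathcal X_l$ is nonempty, compact and convex;

(ii) $p$ is Lipschitz and has positive marginal densities;

(iii) $f_l$ is $\mu$-strongly convex in $x_l$;

(iv) each $f_{l,i}$ is differentiable in $x=(x_1,x_2)$, and its gradient has norm at most $\ell$ and is $\ell$-Lipschitz in $(x,\theta)$.

Condition (iv) is stronger than the regularity assumed in [1]. By (ii), there is a constant $\ell_p$ such that each conditional density $p_l(\cdot\mid\theta_l)$ is $\ell_p$-Lipschitz in $\theta_l$ for the $L^1$ norm.

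**Problem 1 (summation).** A known set of $m$ agents, called *holders*, have vectors $y_v\in\{0,\dots,2^b-1\}^D$. Every agent must output their sum.

**Problem 2 (equilibrium seeking).** Every agent must output a strategy pair $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma^*\|_{\mathcal H}^2\le\epsilon^2$.

### 3.2 Challenges in seeking BNE

Addition on a fixed network is efficient because a partial sum can be sent to the agent that needs it. Here a sender cannot choose its receiver. Random linear combinations are useful to any receiver, but they mix the coordinates of different inputs in unrelated ways. A receiver can then generally extract a partial sum only by decoding its terms.

A single discretization creates a further difficulty. It makes every agent contribute every coordinate, although fine details of a strategy are needed only to low relative precision.

## 4 Outline of BNE seeking algorithm

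The algorithm is a projected gradient method on strategies. Its discretization step writes each local gradient as a sum of details on nested grids, and samples fewer agents on finer grids. Its communication step solves the resulting summation problems by repeatedly halving the number of holders.

**Algorithm 1 (outline).**

- **Initialization:** Choose a common constant strategy pair.
- **Discretization:** Expand the local gradients on dyadic grids and sample holders for each grid.
- **Communication:** Add the holders' vectors.
- **Update:** Take a projected gradient step, increase the precision, and return to the discretization step.

The first two theorems concern the communication step.

**Theorem 1 (lower bound).** Fix $n\ge3$, $\mathcal R$, $\lambda$, $B$ and a set of $m\ge1$ holders, and let $Db\ge12$. There is a random graph sequence that always satisfies Assumption 1, has i.i.d. periods, and consists of empty graphs and undirected rings, with the following property. Every protocol that solves Problem 1 within $T$ rounds with probability at least $2/3$ on each input has
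$$
T\ge\frac{Db\,\log2m}{48\lambda B}.
$$
This holds even with shared randomness, and even if all agents learn each graph immediately after its round.

**Theorem 2 (upper bound).** Under Assumptions 1 and 2, Problem 1 can be solved without error, with all agents stopping together, in an expected number of rounds at most
$$
C\,\frac{D(b+\log2m)\log2m}{\lambda B}+\Gamma.\tag{2}
$$
Here $C$ is an absolute constant, and one may take

(a) $\Gamma=2^{O(n^5\mathcal R^2\log n)}$ for an arbitrary fixed graph sequence;

(b) $\Gamma=O(n^3\mathcal R^2\log n)$ if the periods are known to be i.i.d., with an unknown law. The expectation then includes the graphs.

Case (b) includes sequences of period $\mathcal R$. By Markov's inequality, Theorem 1 also bounds the expected time of an error-free protocol, with a further factor 3. Hence, under Assumption 2, for $b\ge\log2m$ and all sufficiently large $D$, the optimal worst-case expected time is
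$$
\Theta\!\left(\frac{Db\,\log2m}{\lambda B}\right)
$$
with absolute constants. The case $m=1$ is delivery, and the case $m=n$ is exact average consensus.

**Theorem 3 (equilibrium seeking).**

(a) Under Assumptions 1–3, for $0<\epsilon\le1$, Algorithm 1 solves Problem 2 in an expected number of rounds at most
$$
C'\left(\frac1{\lambda B\epsilon}+\Gamma\log^2\frac2\epsilon\right).
$$
Here $\Gamma$ is as in Theorem 2, and $C'$ depends only on $\mu,\ell,\ell_p$ and the dimensions and diameters of the action sets.

(b) For all $n\ge3$, $\mathcal R$, $\lambda$, $B$ and $\epsilon\le1/11$, Problem 2 requires $\Omega(1/(\lambda B\epsilon))$ expected rounds in the worst case under Assumptions 1 and 3. This holds already for $\mu=1$, $\ell=3$, $p\equiv1$ and $\mathcal X_l=[-1,1]$.

*Remark 1.* All degrees in Theorem 1 are known in advance. The theorem therefore covers push-sum and surplus methods, with any compression rule, whose packets depend on the current graph only through the sender's degree.

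*Remark 2.* The logarithm does appear in games with finitely many types. Give $\Xi_1$ a set of $D$ types, let $\mathcal X_l=[-1,1]$, and take $f_{1,i}=\frac12x_1^2-2^{-b}y_i(\theta_1)x_1-\frac12x_2^2$. An equilibrium with entrywise error below $2^{-b}/(2n)$ reveals $\sum_iy_i$. Finding it thus takes $\Omega(Db\log n/(\lambda B))$ rounds.

## 5 Technical details of Algorithm 1

### 5.1 Discretization step

We describe the algorithm for $\Xi_1$. The other subnetwork uses $-f_{2,i}$ in place of $f_{1,i}$. Let $\Phi_i=(\Phi_{i,1},\Phi_{i,2})=(\nabla_1f_{1,i},-\nabla_2f_{1,i})$, and define
$$
F_i(\sigma)_l(\theta_l)=\mathbb E\big[\Phi_{i,l}(\sigma_1(\theta_1),\sigma_2(\theta_2),\theta)\mid\theta_l\big],\qquad F=\frac1n\sum_iF_i.
$$
Agent $i$ can evaluate $F_i$ locally. Put
$$
\eta=\frac\mu{\ell^2},\qquad\rho=\sqrt{1-\frac{\mu^2}{\ell^2}},\qquad\Lambda=\frac{\ell(1+\ell_p)}\mu,\qquad G=\ell(\Lambda+1+\ell_p).
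$$
Let $\Sigma_\Lambda$ be the set of pairs of $\Lambda$-Lipschitz strategies. It is convex and compact in $\mathcal H$. The following lemma is proved in Appendix A.

**Lemma 1.** Under Assumption 3, there is a unique BNE $\sigma^*$, and it belongs to $\Sigma_\Lambda$. The map $\sigma\mapsto\Pi_{\Sigma_\Lambda}(\sigma-\eta F(\sigma))$ is a $\rho$-contraction that fixes $\sigma^*$. For $\sigma\in\Sigma_\Lambda$, each scalar component of each $F_i(\sigma)$ is bounded by $G$ and is $G$-Lipschitz.

After division by $G$, the task is to average 1-Lipschitz functions $g_i:[0,1]\to[-1,1]$. Let $P_jg$ be the step function that equals, on each dyadic cell of length $2^{-j}$, the value of $g$ at the cell's right endpoint. Put $P_{-1}=0$. The *detail* $(P_j-P_{j-1})g_i$ is described by $2^j$ numbers of modulus at most $2^{-j}$.

Given a depth $J$, do the following for $j=0,\dots,J$, with $s=J-j$.

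1. Draw $16^s$ agents uniformly with replacement, using the shared string.
2. Each drawn agent rounds its detail to the nearest multiple of $2^{-j}4^{-s}$.
3. Use the summation protocol to average these rounded details, with multiplicities.

Let $\hat g$ be the sum of the $J+1$ averages. The following lemma is proved in Appendix B, using Theorem 2.

**Lemma 2.** Under Assumptions 1 and 2, all agents obtain $\hat g$ in $O(2^J/(\lambda B))+(J+1)\Gamma$ expected rounds. At every point of $[0,1]$, its root-mean-square distance from $\frac1n\sum_ig_i$ is at most $5\cdot2^{-J}$.

### 5.2 Communication step

A *symbol* is a vector over a prime field $\mathbb F_q$ that fits in half a packet. Let $X$ be the current set of holders, each with $K$ symbols. The agents use the following scheme during an interval $W$ of $T$ rounds, called a *window*. The length $T$ is a multiple of $2n\mathcal R$.

**Communication scheme.**

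1. Each agent keeps a list of symbols. Initially, a holder lists its own $K$ symbols and all other lists are empty.
2. In each round, every agent broadcasts its identifier and a uniformly random linear combination of its list. The coefficients are fresh entries of the shared string, indexed by the round, the agent and the position in the list.
3. Each agent appends the received symbols to its list, in the order of their senders.
4. After the window, the agents report to each other whom they heard in each round.

Every listed symbol is a linear combination of the $K|X|$ initial symbols. Its coefficients form its *coding vector*. After the reports, every agent can compute all coding vectors. The reports are spread by the coded gossip of [10, 11], whose analysis is recalled in Appendix C.

**Lemma 3.** Under Assumptions 1 and 2, the reports can be completed without error in at most $18T$ expected rounds, with all agents finishing together.

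We say that $S\subseteq V$ *spans* if the coding vectors listed by its members together span $\mathbb F_q^{K|X|}$. In that case, each of the $K$ required sums is a known linear combination of symbols listed in $S$. Each member of $S$ evaluates its own terms of these combinations. The members of $S$ then hold $K$ symbols each, with the same total as the original holders.

Thus $S$ can replace $X$, although none of its members need have decoded any input. The next lemma finds a small candidate for $S$. It is proved in Appendix D.

**Lemma 4.** Let $U$ be a positive integer, and suppose that $w_W(A)\ge272U$ for all nonempty $A\subsetneq V$. If $|X|\ge46$, there is a set $S$ with $|S|\le|X|/2$ such that
$$
w_W(A)\ge U|A\cap X|\qquad\text{for every }A\subseteq V\setminus S.\tag{3}
$$
It can be computed from $X$ and the graphs of $W$ in polynomial time. If $|X|\le45$, every singleton $S$ satisfies (3).

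Condition (3) ignores the order in which links appear. It is sufficient when the links are spread evenly over the window.

**Definition 1.** Divide $W$ into $2n$ consecutive blocks of equal length. The window is *steady* if $w_{W'}(A)\ge w_W(A)/(4n)$ for every block $W'$ and every $A\subseteq V$.

The next two lemmas are proved in Appendices E and F.

**Lemma 5.** Fix the graphs of a steady window and a set $S$ satisfying (3) with $U=8K$. The probability that $S$ does not span is at most $(T+2)^n2^{-K}$.

Let $C_0$ be a sufficiently large absolute integer, and set
$$
T_0=2C_0n^3\mathcal R^2,\qquad T_j=(2n)^jT_0,\qquad J_0=640n^5\mathcal R^2.
$$

**Lemma 6.** Suppose that Assumption 1 holds.

(a) Fix an interval whose length is a multiple of $T_{J_0}$. Partition it into windows of length $T_j$, and let $\beta_j$ be the fraction that are not steady. Then $\frac1{J_0}\sum_{j=1}^{J_0}\beta_j\le1/160$.

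(b) If the periods are i.i.d., a window of length $T_0$ starting at a period boundary is steady with probability at least $1/2$.

## 6 Distributed algorithm

We first encode Problem 1 over a field. Put $a=\lceil\log2m\rceil$ and split each input entry into digits of $a$ bits. A sum of $m$ digits is less than $4m^2$. It therefore suffices to add digits modulo a prime $q$ with $4m^2<q<8m^2$.

We have $\lceil\log q\rceil\le3a$ and $\lceil\log q\rceil\le n^2\le B/2$. Hence a symbol holds at least $B/(12a)$ digits, and each input occupies
$$
M\le1+\frac{12D(b+a)}B\tag{4}
$$
symbols. Define
$$
K_j=\left\lfloor\frac{\lambda T_j}{2176}\right\rfloor,\qquad Q=a\left(\frac{4352M}\lambda+T_{J_0}\right).
$$
Let $T_{\max}$ be the least multiple of $T_{J_0}$ that is at least $320Q$.

**Algorithm 2 (summation).**

- **Initialization:** In case (a) of Theorem 2, draw $j$ uniformly from $\{1,\dots,J_0\}$. In case (b), put $j=0$. Set $T=T_j$ and $K=K_j$. Partition the coming rounds into windows of length $T$, and the inputs into $\lceil M/K\rceil$ batches of $K$ symbols, padding with zeros.
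- **Iteration:** For each batch, let $X$ be the original set of holders and repeat the following *step*.
  1. Run the communication scheme in the next window, complete the reports, and wait for a window boundary.
  2. If $|X|\le45$ and every singleton spans, all agents compute the sum and the batch ends.
  3. If $|X|\ge46$, compute $S$ from Lemma 4 with $U=8K$. If $S$ spans, replace $X$ by $S$ as in Section 5.2.
  4. If the relevant test fails, keep the current holders and their symbols.
- **Restart, in case (a) only:** If the task is unfinished at the end of a step and $T_{\max}$ rounds have passed since initialization, start again with a new $j$.

Every decision uses only information known to all agents. Thus they stop together, and their output is always correct.

**Algorithm 1 (detailed version).**

- **Initialization:** Choose a common constant pair $\sigma^0$ and put $\gamma=(1+\rho)/2$. Perform the following for $k=0,\dots,k_*-1$, where $k_*$ is specified in Section 7.
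- **Discretization and communication:** Apply the procedure of Section 5.1, with depth $\lceil k\log(1/\gamma)\rceil$, to each scalar component of the functions $F_i(\sigma^k)/G$. Use Algorithm 2 for the sums. Multiply the result by $G$ to obtain $\hat F^k$.
- **Update:** Every agent sets $\sigma^{k+1}=\Pi_{\Sigma_\Lambda}(\sigma^k-\eta\hat F^k)$.

## 7 Convergence analysis

**Proof of Theorem 1.** We arrange the holders in nested groups. A packet leaving a subgroup may or may not leave the enclosing group, and its sender cannot tell which. As a result, the information leaving a group grows by a fixed amount at each level.

*The network.* The last $\lambda\mathcal R$ rounds of each period are *active*. The other rounds have no links. At most $\lambda T$ of the first $T$ rounds are active.

Let $h=\lfloor\log\min\{m,n-1\}\rfloor$. Then $2^{h+1}\ge\max\{m,2\}$, so $h+1\ge\frac12\log2m$. Place $2^h$ holders at the leaves of a complete binary tree. Call the set of leaves below a tree vertex a *cluster*.

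In each active round, we arrange every cluster in an undirected path, whose ends are its *ports* 1 and 2. Both ports of a singleton are the agent itself. For a cluster $A$ with children $A_0,A_1$, draw $(i,j)$ uniformly from $\{1,2\}^2$. Join port $3-i$ of $A_0$ to port $3-j$ of $A_1$. The ports of $A$ are port $i$ of $A_0$ and port $j$ of $A_1$. These draws are independent over clusters and rounds.

Finally, close the path of the root cluster into a ring, using a fixed path through the remaining agents. Assumption 1 holds, and the periods are i.i.d.

*The information leaving a cluster.* Give the leaves independent uniform inputs, and give any other holder the zero vector. Put $L=Db$. For a cluster $A$, let $s_A=\sum_{v\in A}y_v\bmod2^b$.

Let $\Omega$ comprise all the network draws and all random choices of the protocol. Every entropy below is conditioned on $\Omega$. Let $Y_A(t)$ be the pair of packets sent by the ports of $A$ in active round $t$, and let $Y_A$ be the whole sequence up to round $T$. Define
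$$
e(A)=H(Y_A\mid y_{A^c}).
$$
Only the ports of $A$ have links to $A^c$. Induction over rounds gives the following fact.

(∗) The packets sent outside $A$ up to round $t$ are determined by $\Omega$, $y_{A^c}$ and $Y_A(<t)$. The outputs outside $A$ are determined by $\Omega$, $y_{A^c}$ and $Y_A$.

Some agent lies outside every cluster. Its output and $y_{A^c}$ give $s_A$ with probability at least $2/3$. Since $s_A$ is uniform and independent of $(y_{A^c},\Omega)$, Fano's inequality yields
$$
e(A)=I(s_A;Y_A\mid y_{A^c})+H(Y_A\mid s_A,y_{A^c})\ge\frac{2L}3-1+H(Y_A\mid s_A,y_{A^c}).\tag{5}
$$

*Comparison with the children.* Let $A$ have children $A_0,A_1$. Put $Z=(Y_{A_0},Y_{A_1})$ and $E=(s_A,y_{A^c})$. Write $Z(t)=(\alpha_1,\alpha_2,\alpha'_1,\alpha'_2)$. Then $Y_A(t)=(\alpha_i,\alpha'_j)$, where $(i,j)$ is the draw for $A$ in round $t$.

The inputs, $Z(<t)$ and $Z(t)$ do not depend on this draw, because packets are chosen before the graph is known. Also, $Y_A(<t)$ is determined by $Z(<t)$ and $\Omega$. Therefore
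$$
\begin{aligned}
H(Y_A(t)\mid Y_A(<t),E)&\ge\frac14\sum_{i,j=1}^2H(\alpha_i,\alpha'_j\mid Z(<t),E)\\
&\ge\frac12H(Z(t)\mid Z(<t),E).
\end{aligned}
$$
The last line applies subadditivity to the terms $(1,1),(2,2)$ and to the terms $(1,2),(2,1)$. Summing over $t$ and using $H(s_A)=L$ gives
$$
H(Y_A\mid E)\ge\frac12H(Z\mid E)\ge\frac12\big(H(Z\mid y_{A^c})-L\big).\tag{6}
$$

Next, the chain rule and further conditioning give
$$
\begin{aligned}
H(Z(t)\mid Z(<t),y_{A^c})\ge{}&H(Y_{A_0}(t)\mid Z(<t),y_{A_0^c})\\
&+H(Y_{A_1}(t)\mid Y_{A_0}(t),Z(<t),y_{A_1^c}).
\end{aligned}
$$
By (∗), the two terms equal $H(Y_{A_r}(t)\mid Y_{A_r}(<t),y_{A_r^c})$ for $r=0$ and $r=1$. Summing over $t$, we obtain
$$
H(Z\mid y_{A^c})\ge e(A_0)+e(A_1).\tag{7}
$$

*The recursion.* Combining (5)–(7),
$$
e(A)\ge\frac{e(A_0)+e(A_1)}2+\frac L6-1.
$$
Since $L\ge12$, we have $L/6-1\ge L/12$. Singletons satisfy $e(A)\ge L/12$ by (5). Hence the root cluster satisfies $e(A)\ge(h+1)L/12\ge L\log(2m)/24$. Its ports send at most $2B\lambda T$ bits in active rounds, which proves the theorem. ∎

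**Proof of Theorem 2.** Recall that $\lambda\ge1/\mathcal R$. For $C_0$ large enough and all $j\ge0$,
$$
K_j\ge\frac{\lambda T_j}{4352}\ge3n\sqrt{T_j}\ge n\log(T_j+2)+\log2n.\tag{8}
$$
Assumption 1 gives $w_W(A)\ge\lambda T_j\ge272\cdot8K_j$ for every window and every nonempty proper $A$. Thus Lemma 4 applies.

Call a step *successful* if it replaces $X$ or ends the batch. By Lemma 5 and (8), a step on a steady window succeeds with probability at least $1/2$, conditionally on the past and on the graphs. When $|X|\le45$, this uses a union bound over the $n$ singletons.

Each batch needs at most $a$ successes, so at most $n_j=a\lceil M/K_j\rceil$ are needed in total. By Lemma 3, each step lasts at most $20T_j$ rounds in conditional expectation.

*Case (b).* Each step starts at a period boundary determined by the past, so its window consists of fresh i.i.d. periods. By Lemma 6(b), it succeeds with conditional probability at least $1/4$. The expected time is at most
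$$
80T_0n_0\le80a\left(\frac{4352M}\lambda+T_0\right).
$$
Together with (4), this gives (2).

*Case (a).* Consider one attempt, from initialization to completion or restart. Its steps use distinct windows among the first $T_{\max}$ rounds. Let $\beta_j$ be as in Lemma 6(a) for this interval.

Given $j$, the expected number of steps on steady windows is at most $2n_j$. There are at most $\beta_jT_{\max}/T_j$ other steps. Since $T_jn_j\le Q$, the expected duration of the attempt is at most
$$
\frac1{J_0}\sum_{j=1}^{J_0}20T_j\left(2n_j+\frac{\beta_jT_{\max}}{T_j}\right)\le40Q+\frac{T_{\max}}8\le\frac{T_{\max}}4.
$$
An attempt that ends in a restart lasts at least $T_{\max}$ rounds. By Markov's inequality, this has probability at most $1/4$. These bounds hold for every starting time, so the total expected time is at most $T_{\max}/3\le107Q$. Now (4) gives (2) with $\Gamma=O(T_{J_0}\log n)$. ∎

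**Proof of Theorem 3.** (a) Let $d=d_1+d_2$ and $r_k=(\mathbb E\|\sigma^k-\sigma^*\|_{\mathcal H}^2)^{1/2}$. By Lemma 2, the root-mean-square error of $\hat F^k$ in $\mathcal H$ is at most $5G\sqrt d\,\gamma^k$. Lemma 1, nonexpansiveness of the projection and Minkowski's inequality give
$$
r_{k+1}\le\rho r_k+5\eta G\sqrt d\,\gamma^k.
$$
By induction, $r_k\le C_1\gamma^k$, where
$$
C_1=\max\left\{1,\ \mathrm{diam}(\mathcal X_1\times\mathcal X_2),\ \frac{5\eta G\sqrt d}{\gamma-\rho}\right\}.
$$
Let $k_*$ be the least nonnegative integer with $C_1\gamma^{k_*}\le\epsilon$. By Lemma 2, iteration $k$ takes $O(\gamma^{-k}/(\lambda B)+(k+1)\Gamma)$ expected rounds. Summing over $k<k_*$ proves (a).

(b) We use a standard packing argument. Take a fixed ring in the active rounds of Theorem 1, and fix an agent $o$. Divide $[0,1]$ into $N=\lfloor1/(11\epsilon)\rfloor$ equal cells. Let $\psi_k$ be the tent function with slopes $\pm1$ supported on cell $k$, so that $\int\psi_k^2=1/(12N^3)$.

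For independent uniform signs $\xi_k$, put $g=\sum_k\xi_k\psi_k$. Let $g_o=0$, let $g_i=g$ for $i\ne o$, and take
$$
f_{1,i}=\tfrac12x_1^2-g_i(\theta_1)x_1-\tfrac12x_2^2.
$$
Assumption 3 holds with the stated constants, and $\sigma_1^*=(1-1/n)g$.

Agent $o$ guesses $\xi_k$ from the sign of $\int\hat\sigma_1\psi_k$. A wrong guess implies squared error at least $(1-1/n)^2/(12N^3)\ge1/(27N^3)$ on that cell. The expected fraction of wrong guesses is therefore at most $27N^2\epsilon^2\le1/4$.

If the expected running time is at most $T$, stop the protocol after $10T$ rounds. The expected fraction of wrong guesses is then at most $0.35$. The binary entropy of $0.35$ is less than $15/16$. By the binary form of Fano's inequality and concavity, agent $o$ must receive at least $N/16$ bits of information about $\xi$. It receives at most $20\lambda BT$ bits, and $N\ge1/(22\epsilon)$. This proves (b). ∎

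## 8 Conclusion

When agents broadcast before they know their neighbors, adding $n$ long vectors costs, in the worst case, $\Theta(\log n)$ times as much as delivering one. The lower bound applies to every packet size. The matching protocol needs large packets, identifiers, shared randomness and entries of at least $\log2n$ bits. Its loss depends only on the number of holders, and this allows the smooth continuous-type games considered here to be solved at an optimal asymptotic cost that is independent of $n$.

The overhead for arbitrary graph sequences is far too large for practical use. We have not determined whether it can be made polynomial while keeping the factor $\log n$, or whether the same factor is attainable with small packets.

## Appendix A. Proof of Lemma 1

The function $f_1$ is $\mu$-strongly convex in $x_1$ and $\mu$-strongly concave in $x_2$. Thus $\Phi=\frac1n\sum_i\Phi_i$ is $\mu$-strongly monotone and $\ell$-Lipschitz in $x$. Taking expectations, and using Jensen's inequality for the second bound, we get
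$$
\langle F(\sigma)-F(\sigma'),\sigma-\sigma'\rangle_{\mathcal H}\ge\mu\|\sigma-\sigma'\|_{\mathcal H}^2,\qquad
\|F(\sigma)-F(\sigma')\|_{\mathcal H}\le\ell\|\sigma-\sigma'\|_{\mathcal H}.
$$
Hence $\sigma\mapsto\sigma-\eta F(\sigma)$ is $\rho$-Lipschitz.

By convexity, $\sigma^*$ is a BNE exactly when
$$
\langle F(\sigma^*),\sigma-\sigma^*\rangle_{\mathcal H}\ge0\quad\text{for all strategy pairs }\sigma\tag{9}
$$
(see [21]). This says that $\sigma^*$ is fixed by the gradient step followed by projection onto all strategy pairs. Banach's theorem gives existence and uniqueness.

Fix $\sigma_{3-l}^*$. The gradient in $x_l$ of the conditional expected cost is $\mu$-strongly monotone. It is $\ell(1+\ell_p)$-Lipschitz in $\theta_l$: the integrand contributes $\ell$ and the conditional density contributes $\ell\ell_p$. Let $x,x'$ be the best responses at $\theta_l,\theta_l'$. Adding their optimality conditions gives
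$$
\mu\|x-x'\|^2\le\ell(1+\ell_p)|\theta_l-\theta_l'|\,\|x-x'\|.
$$
So $\sigma^*\in\Sigma_\Lambda$. By (9), it is also fixed when the projection is onto $\Sigma_\Lambda$.

Finally, for $\sigma\in\Sigma_\Lambda$, each component of $F_i(\sigma)$ is bounded by $\ell\le G$. The same estimate, now including the variation of $\sigma_l$, gives the Lipschitz constant $\ell\Lambda+\ell+\ell\ell_p=G$. ∎

## Appendix B. Proof of Lemma 2

At level $j=J-s$, the rounding error is at most $2^{-j}4^{-s}=2^{-J-s}$. The rounded details are bounded by $2^{-j}$, so the mean of $16^s$ samples has standard deviation at most $2^{-J-s}$. Truncation at depth $J$ causes error at most $2^{-J}$. By Minkowski's inequality, the total root-mean-square error is at most
$$
2^{-J}+2\sum_{s\ge0}2^{-J-s}=5\cdot2^{-J}.
$$

In units of $2^{-j}4^{-s}$, a rounded value is an integer in $[-4^s,4^s]$. Each drawn agent adds $4^s$ and multiplies by the number of times it was drawn. This gives an instance of Problem 1 with $m\le16^s$, $D=2^{J-s}$ and $b=6s+2$. By Theorem 2, the total expected time is at most
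$$
\frac{C2^J}{\lambda B}\sum_{s\ge0}2^{-s}(10s+3)(4s+1)+(J+1)\Gamma.
$$
The series converges. ∎

## Appendix C. Proof of Lemma 3

An agent's record of $n\mathcal R$ rounds has $n^2\mathcal R$ bits. It suffices to spread one such record from every agent in $18n$ expected periods, and to repeat this $T/(n\mathcal R)$ times.

At the start of a period, each agent chooses a uniformly random $\mathbb F_2$-combination of its own record and the combinations it has received. It attaches the $n$ coefficients with respect to the original records, and repeats this packet throughout the period. The packet has at most $B$ bits.

Fix a nonzero $c\in\mathbb F_2^n$. Consider the agents that hold a coefficient vector not orthogonal to $c$. This set is initially nonempty. While it is proper, some link leaves it in each period, so it grows with conditional probability at least $1/2$. By Hoeffding's inequality, it is still proper after $8n$ periods with probability at most $e^{-9n/4}$.

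A union bound over $c$ shows that all agents can decode with probability at least $1-2^ne^{-9n/4}\ge1/2$. Any agent that cannot decode raises a flag, which is flooded for $n$ periods. If there is a flag, everyone learns of it and starts again. The expected duration is at most $18n$ periods. ∎

## Appendix D. Proof of Lemma 4

The claim for $|X|\le45$ follows directly from the hypothesis. In this appendix, write $m=|X|\ge46$.

*A flow network.* The nodes are a source, the agents, and the pairs $(u,t)$ with $u\in V$ and $t\in W$. The arcs are:

- from the source to each $x\in X$, with capacity $2U$;
- from $u$ to $(u,t)$, with capacity 1;
- from $(u,t)$ to each member of $N_t(u)$, with infinite capacity.

Let $\varphi(S)\le2Um$ be the maximum flow to a set $S$ of agents. Start with $S_0=\{1\}$. As long as adding some agent increases $\varphi(S_0)$ by more than $16U$, add the first such agent. At the end,
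$$
|S_0|\le1+m/8.
$$
Fix a maximum flow to $S_0$ consisting of $\varphi=\varphi(S_0)$ unit paths.

By the stopping rule and the max-flow min-cut theorem, for every agent $v$ there is a node set $C_v$ that contains the source, avoids $S_0\cup\{v\}$, and has slack at most $16U$. Its capacity is finite, so
$$
(u,t)\in C_v\quad\Longrightarrow\quad N_t(u)\subseteq C_v.\tag{10}
$$

*A minimal family of cuts.* No agent belongs to all the sets $C_v$. Choose an inclusion-minimal index set $\mathcal I$ with this property, and put $k=|\mathcal I|$. Each source arc leaves some $C_v$ with $v\in\mathcal I$. By (1), the total unused capacity of the source arcs satisfies
$$
2Um-\varphi\le16Uk.\tag{11}
$$

Suppose that $k\ge2$. For $v\in\mathcal I$, let $A_v$ be the set of agents that belong to every $C_{v'}$ with $v'\in\mathcal I\setminus\{v\}$. By minimality, $A_v$ is nonempty. It avoids $C_v$, so the sets $A_v$ are pairwise disjoint. It also avoids $S_0$, so it is a proper subset of $V$.

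Mark the arc $u\to(u,t)$ if $u\in A_v$ and $N_t(u)\not\subseteq A_v$ for some $v\in\mathcal I$. The number of marked arcs is
$$
\sum_{v\in\mathcal I}w_W(A_v)\ge272Uk.
$$

The tail of such an arc lies outside exactly one of the $k$ chosen sets, namely $C_v$. Its head lies outside at least two. Indeed, by (10), the head is outside $C_v$ because $u\in N_t(u)$. It is also outside some $C_{v'}$ with $v'\in\mathcal I\setminus\{v\}$, because $N_t(u)\not\subseteq A_v$.

We now charge marked arcs to the slacks of the chosen sets.

- A marked arc without flow leaves a chosen set and contributes one unit to its slack.
- Between two consecutive marked arcs on a flow path, the path moves from a node outside at least two chosen sets to a node outside only one. It therefore enters a chosen set and contributes one unit to its slack.

These units are distinct, and at most one marked arc per path remains uncharged. Hence
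$$
272Uk\le\varphi+16Uk.
$$
Since $\varphi\le2Um$, we get $16k\le m/8$. Including the case $k=1$, inequality (11) gives
$$
2Um-\varphi\le U\max\{16,m/8\}.
$$

*The set $S$.* Add to $S_0$ every holder whose source arc carries fewer than $U$ paths. Each has more than $U$ units of unused capacity. The resulting set satisfies
$$
|S|\le1+\frac m8+\max\left\{16,\frac m8\right\}\le\frac m2.
$$
If $A$ avoids $S$, at least $U|A\cap X|$ paths begin with a source arc into $A$, and all of them end outside $A$. Each uses an arc $u\to(u,t)$ with $u\in A$ and $N_t(u)\not\subseteq A$. These arcs have capacity 1, which proves (3). The construction of $S$ uses only $O(n^2)$ maximum flow computations. ∎

## Appendix E. Proof of Lemma 5

Number the rounds of the window $1,\dots,T$. If $S$ does not span, some nonzero $c\in\mathbb F_q^{K|X|}$ is orthogonal to all coding vectors listed in $S$.

For any nonzero $c$, let $A_t(c)$ be the set of agents that, after round $t$, list a coding vector not orthogonal to $c$. These sets increase with $t$. The set $A_0(c)$ consists of the holders on whose coordinates $c$ is nonzero. Failure means that $A_T(c)\cap S=\emptyset$ for some $c\ne0$.

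Fix a chain $A_0\subseteq\dots\subseteq A_T\subseteq V\setminus S$ with $\emptyset\ne A_0\subseteq X$, and let
$$
\kappa=\#\{(u,t):u\in A_{t-1},\ N_t(u)\not\subseteq A_t\}.
$$
The chain increases strictly fewer than $n$ times. It is therefore constant throughout at least $n$ of the $2n$ blocks. By steadiness and (3), each such block contributes at least $8K|A_0|/(4n)$ to $\kappa$. Thus $\kappa\ge2K|A_0|$.

Fix $c$ with $A_0(c)=A_0$. Conditionally on the past, the coding vectors sent by the agents of $A_{t-1}(c)$ have independent uniform inner products with $c$. For the sets $A_t(c)$ to follow the fixed chain, this inner product must vanish for every pair counted in $\kappa$. The probability of following the chain is therefore at most $q^{-2K|A_0|}$.

There are at most $q^{K|A_0|}$ choices of $c$, so each chain contributes at most $q^{-K|A_0|}\le2^{-K}$. A chain is specified by the time, if any, at which each agent joins it. Hence there are at most $(T+2)^n$ chains. ∎

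## Appendix F. Proof of Lemma 6

(a) Let $\pi_W$ be the empirical distribution of the graphs in $W$. Let $h_j$ be the average entropy of $\pi_W$ over the windows of length $T_j$. There are at most $2^{n^2}$ digraphs, so $0\le h_j\le n^2$.

Suppose that $W$ is not steady. Then some block $W'$ and some nonempty proper $A$ satisfy
$$
\frac{w_W(A)}{|W|}-\frac{w_{W'}(A)}{|W'|}>\frac{w_W(A)}{2|W|}\ge\frac\lambda2.
$$
The number of broadcasts leaving $A$ in one round lies in $[0,n]$. Hence $\mathrm{TV}(\pi_{W'},\pi_W)\ge\lambda/(2n)$. By Pinsker's inequality,
$$
H(\pi_W)-\frac1{2n}\sum_{W'}H(\pi_{W'})=\frac1{2n}\sum_{W'}\mathrm{KL}(\pi_{W'}\Vert\pi_W)\ge\frac{\lambda^2}{4n^3},
$$
where the sums run over the blocks of $W$. For a steady window, the same difference is nonnegative.

The blocks at scale $j$ are the windows at scale $j-1$. Thus $h_j-h_{j-1}\ge\beta_j\lambda^2/(4n^3)$. Summing over $j$ gives
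$$
\sum_{j=1}^{J_0}\beta_j\le\frac{4n^5}{\lambda^2}\le4n^5\mathcal R^2=\frac{J_0}{160}.
$$

(b) Fix a nonempty proper $A$. For each block $W'$, the count $w_{W'}(A)$ is a sum of independent variables in $[0,n\mathcal R]$, one for each period. Its mean $\bar w$ is the same for all blocks and is at least $\lambda|W'|\ge C_0n^2\mathcal R$. The Chernoff bound gives
$$
\Pr\big(|w_{W'}(A)-\bar w|>\bar w/3\big)\le2e^{-\bar w/(27n\mathcal R)}\le2e^{-C_0n/27}.
$$
For large $C_0$, with probability at least $1/2$ none of these at most $2n\cdot2^n$ events occurs. Then $w_{W'}(A)\ge2\bar w/3$ and $w_W(A)\le8n\bar w/3$ for every $A$ and $W'$, so $W$ is steady. ∎

## References

[1] H. Zhang, G. Chen and Y. Hong. Distributed algorithm for continuous-type Bayesian Nash equilibrium in subnetwork zero-sum games. arXiv:2209.06391, 2022.

[2] B. Gharesifard and J. Cortés. Distributed convergence to Nash equilibria in two-network zero-sum games. *Automatica* 49, 2013.

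[3] Y. Lou, Y. Hong, L. Xie, G. Shi and K. H. Johansson. Nash equilibrium computation in subnetwork zero-sum games with switching communications. *IEEE Trans. Automat. Control* 61, 2016.

[4] K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. *Automatica* 48, 2012.

[5] Y. Chen, A. Hashemi and H. Vikalo. Decentralized optimization on time-varying directed graphs under communication constraints. arXiv:2005.13189, 2020.

[6] P. Patarasuk and X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. *J. Parallel Distrib. Comput.* 69, 2009.

[7] Y. Zhou and H. Sun. On the computation rate of All-Reduce. arXiv:2602.22482, 2026.

[8] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[9] F. Kuhn, N. Lynch and R. Oshman. Distributed computation in dynamic networks. *STOC*, 2010.

[10] B. Haeupler. Analyzing network coding gossip made easy. *STOC*, 2011.

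[11] B. Haeupler and D. R. Karger. Faster information dissemination in dynamic networks via network coding. *PODC*, 2011.

[12] Q. Bramas, T. Masuzawa and S. Tixeuil. Distributed online data aggregation in dynamic graphs. arXiv:1602.01065, 2016.

[13] M. A. Maddah-Ali and D. Tse. Completely stale transmitter channel state information is still very useful. *IEEE Trans. Inform. Theory* 58, 2012.

[14] B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. *SIAM J. Comput.* 42, 2013.

[15] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung. Network information flow. *IEEE Trans. Inform. Theory* 46, 2000.

[16] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong. A random linear network coding approach to multicast. *IEEE Trans. Inform. Theory* 52, 2006.

[17] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory* 5, 2013.

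[18] U. Feige, T. Koren and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *FOCS*, 2014.

[19] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[20] J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity* 3, 1987.

[21] T. Ui. Bayesian Nash equilibrium and variational inequalities. *J. Math. Econom.* 63, 2016.
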